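# Storage capacity versus concept formation in a neural network storing hierarchical patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many patterns a Hebbian network of sign neurons can hold as individual memories when the patterns also determine their unstored ancestors accurately. Each cluster of patterns is generated by noisy copying along a finite tree, with the correlation of the last copying step bounded away from one. Suppose that the root can be inferred from its cluster with error $\varepsilon$. We prove that a stored pattern can then be surrounded by an extensive energy barrier only if the number of patterns per neuron is at most $(1+o(1))/(2\ln\ln(1/\varepsilon))$, whatever the tree. Here the number of neurons tends to infinity first, and then $\varepsilon\to0$.

The two-stage model of Toya, Fukushima, Kabashima and Okada attains this bound. For that model, with $s$ children of correlation $b$, put $\lambda=1+(s-1)b^2$ and $a=(s-1)b^3$. As $\lambda\to\infty$, barriers exist up to $((1-a)_+^2+o(1))/(2\ln\lambda)$ patterns per neuron and no further. For bounded load and $a<1$ bounded away from one, we also locate the stability threshold of the synchronous dynamics to within a factor $1+o(1)$ in $\lambda$.

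## I. Introduction

A memory for related items has two tasks. It should keep the items apart, and it should extract what they have in common. Correlation learning can do both. The stored patterns become attractors, and so does the majority pattern of each cluster, which Amari interpreted as a concept [1].

Toya, Fukushima, Kabashima and Okada [2] studied clusters of $s$ noisy copies of an unstored parent. With a generalized self-consistent signal-to-noise analysis (SCSNA) they computed the critical loading rates of a memory pattern and of the mixed states for $s=3,5$. Their account of face-responsive neurons uses the region where both kinds of state are stable. In that region, however, the majority of three or five patterns is only a rough copy of the parent. This raises the question of how far the region extends when the concept is required to be accurate.

The two-stage model has also been treated by the replica method [3,4], and recently by dynamical mean-field theory at fixed $s$ [5]. Two effects that we use are familiar from calculations of this kind. Biased patterns produce a coherent field [6], and one heavily weighted pattern can destabilize the others [7].

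On the rigorous side, McEliece et al. [8] found the $N/(2\ln N)$ law for error-free recall of independent patterns. Newman [9] proved that energy barriers exist at a small positive load, and Komlós and Paturi [10] proved retrieval results through estimates uniform over the set of wrong neurons. We use Newman's definition and this type of estimate. The classical upper and lower bounds at positive load do not match [11]. Correlated patterns are considered in [12], and mixed states of independent patterns at vanishing load in [13]. To our knowledge, neither matching capacity bounds for hierarchical patterns nor a trade-off valid for all hierarchies has been proved.

The aim of this paper is to prove both. Section II defines the model. Section III gives the estimates on which the results rest, with the derivations in the appendices. In Section IV we first determine the barrier capacity of the two-stage model for large $\lambda$. We then show that no deeper hierarchy gives an asymptotically better trade-off between this capacity and the accuracy of the concept. Finally we treat the retrieval dynamics of the two-stage model. No replica or SCSNA assumption is made.

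## II. Model

A *hierarchy* is a finite rooted tree with $s$ leaves and a correlation $\theta_e\in(0,1]$ on each edge, with $\theta_e<1$ on the edges ending in leaves. The root receives a uniform sign $\zeta$. Every other vertex independently copies its predecessor with probability $(1+\theta_e)/2$, and takes the opposite sign otherwise. The signs at the leaves are $\xi^1,\dots,\xi^s$, and $B_{\nu\nu'}=\mathrm E[\xi^\nu\xi^{\nu'}]$. The *concept error* is the least probability of error in guessing $\zeta$ from the leaves.

We take an independent copy of these variables for each neuron $i\le N$ and each cluster $\mu\le p=\lfloor\alpha N\rfloor$. The couplings, dynamics and energy are
$$J_{ij}=\frac1N\sum_{\mu,\nu}\xi_i^{\mu,\nu}\xi_j^{\mu,\nu}\ \ (i\ne j),\qquad J_{ii}=0,\qquad x^{t+1}=\operatorname{sgn}(Jx^t),\qquad H(x)=-\tfrac12x^{\mathsf T}Jx .$$
The number of patterns per neuron is $\hat\alpha=\alpha s>0$. We write
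$$\sigma^2=\hat\alpha,\qquad \sigma_B^2=\alpha\operatorname{Tr}B^2\ge\sigma^2 .$$
The distance between two states is the fraction of sites where they differ. "With high probability" (whp) refers to $N\to\infty$ with the hierarchy and $\alpha$ fixed.

We study one memory pattern, $\xi^{1,1}$, which may belong to any leaf. Let $\theta$ be the correlation of that leaf with its immediate ancestor $\pi$.

**Definition** (after [9]). The memory has a *barrier* of radius $\delta\in(0,(1-\theta)/2)$ if, for some $c>0$, whp
$$H(x)\ge H(\xi^{1,1})+cN$$
for all $x$ that differ from $\xi^{1,1}$ at exactly $\lfloor\delta N\rfloor$ sites.

The bound on $\delta$ says that the barrier separates the memory from its immediate ancestor.

The *two-stage model* is Model 1 of [2]. All $s\ge2$ leaves are attached to the root, called the parent, with correlation $b$. Put
$$\lambda=1+(s-1)b^2,\qquad a=(s-1)b^3,\qquad L=\ln\lambda .$$
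Thus $\lambda$ is the top eigenvalue of $B$, and
$$b=\frac a{\lambda-1},\qquad s-1=\frac{(\lambda-1)^3}{a^2},\qquad \sigma_B^2=\sigma^2(1+ab).\tag{1}$$
By Hoeffding's inequality, the mixed state $\operatorname{sgn}(\sum_\nu\xi^{1,\nu})$ differs from the parent at a given site with probability at most $e^{-sb^2/2}$.

## III. Order parameter equations near a memory pattern

We multiply every variable at site $i$ by $\xi_i^{1,1}$, so that the memory becomes $\mathbf 1=(1,\dots,1)$. The clusters $\mu\ge2$ keep their law and remain independent of cluster 1. If $x$ is obtained by flipping a set $I$ of sites, then
$$H(x)-H(\mathbf 1)=2\sum_{i\in I}(J\mathbf 1)_i-2\,\mathbf 1_I^{\mathsf T}J\mathbf 1_I .\tag{2}$$
Below, $z$ is an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$.

The first two lemmas hold for every hierarchy and every load (see Appendix A).

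**Lemma 1.** Let $\omega_i$ consist of the variables of cluster 1 at site $i$, possibly with an independent coin, and let $x_i=x(\omega_i)=\pm1$. The empirical law of $(\omega_i,(Jx)_i)$ converges in probability to the law of
$$\Big(\omega,\ \sum_\nu\xi^\nu\,\mathrm E[\xi^\nu x]+\sigma_Bz\Big).$$
Averages of continuous functions of linear growth converge as well.

In particular, the field at the memory has the limit law of $W+\sigma_Bz$, where $W=\sum_\nu B_{1\nu}\xi^\nu$.

**Lemma 2.** Put $n=\sum_{\nu\ge2}(\mathrm E[\pi\xi^\nu])^2$ and $S=\sum_\nu(\mathrm E[\zeta\xi^\nu])^2$. The radius of any barrier satisfies
$$\delta<\frac{1-n\theta}{1+n},\qquad \delta<\frac2S,\qquad \delta\ge\mathrm P\big(W+(1-2\delta)\sigma_Bz<0\big).\tag{3}$$

For the rest of this section we take the two-stage model. We fix $\gamma\in(0,1)$ and assume that $a<1$, $\hat\alpha\le1/\gamma$ and $\lambda\ge\lambda_0(\gamma)$. Positive constants $C,c$, and those in $O(\cdot)$, depend only on $\gamma$. By (1), $b\le2/\lambda$ and $\alpha\le C\lambda^{-3}$.

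Given the parent sign $\zeta$, which now has mean $b$, the variable $W-1-a\zeta$ is centered and sub-Gaussian with variance proxy $(s-1)b^4=ab$. Hence, for $0<m\le1$ and $t<m(1-a)$,
$$\mathrm P(mW+\sigma_Bz<t)\le\exp\Big(-\frac{(m(1-a)-t)^2}{2\sigma^2+C/\lambda}\Big).\tag{4}$$

Let $Z$ be the $N\times p$ matrix of parents, with rows $\zeta_i$ and columns $\zeta^\mu$. Let $Y$ have the columns $\xi^{\mu,\nu}-b\zeta^\mu$ for $(\mu,\nu)\ne(1,1)$. Let the $\mu$-th column of $G$ be $s^{-1/2}$ times the sum of the columns of $Y$ in cluster $\mu$. Expanding the Hebb rule gives
$$J=\frac\lambda NZZ^{\mathsf T}+K+R,\tag{5}$$
where
$$R=\frac1N\big[YY^{\mathsf T}-(1-b^2)(ps-1)\,\mathrm{Id}\big],$$
$$K=\frac1N\Big[\mathbf 1\mathbf 1^{\mathsf T}-(1-b^2)ZZ^{\mathsf T}-b^2\zeta^1\zeta^{1\mathsf T}+b\sqrt s\,(ZG^{\mathsf T}+GZ^{\mathsf T})\Big]+O(\lambda^{-2})\,\mathrm{Id}.$$
Note that $b\sqrt s\le\sqrt\lambda$. The next two lemmas are derived in Appendix B.

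**Lemma 3.** Whp the following hold.

(a) $\|Z\|,\|G\|\le C\sqrt N$, $\|R\|\le C$ and $\|K\|\le C\sqrt\lambda$.

(b) For all $\delta\in[\lambda^{-2},1]$ and all $v,v'\in\{0,\pm1\}^N$ with at most $\delta N$ nonzero entries each,
$$|Z^{\mathsf T}v|+|G^{\mathsf T}v|\le C|v|\sqrt{N\delta\ln(e/\delta)},\qquad |v'^{\mathsf T}Rv|\le C|v||v'|\sqrt{\delta\ln(e/\delta)} .$$

(c) For every $w\in\mathbb R^p$, we have $|(Zw)_i|+|(Gw)_i|\le C\sqrt L\,|w|$ outside $C\lambda^{-2}N$ sites.

For a state $x$ with flipped set $I$, we use the order parameters
$$\delta(x)=\frac{|I|}N,\qquad w(x)=(y,u)=(a,0)-\frac{2\lambda}N\sum_{i\in I}\zeta_i\ \in\mathbb R\times\mathbb R^{p-1}.$$
Here $y$ is the strength of the field toward the memory's own parent, and $u$ collects the fields toward the other parents. Define the odd function
$$\psi(y)=\Phi\Big(\frac{y-1}\sigma\Big)-\Phi\Big(\frac{-y-1}\sigma\Big),\qquad \psi'(y)=\frac2\sigma\,\varphi\Big(\frac1\sigma\Big)e^{-y^2/2\sigma^2}\cosh\frac y{\sigma^2}.$$
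The formula for $\psi'$ gives
$$|\psi''(y)|\le\frac{1+|y|}{\sigma^2}\psi'(y),\qquad \psi'(y+t)\le\psi'(y)\,e^{(1+|y|)|t|/\sigma^2}.\tag{6}$$
Integrating it over $[0,y]$, with the Gaussian factor bounded below by its value at $y$, gives
$$\frac{\psi'(y)}{\psi(y)}\le\frac1{\sigma^2}\coth\frac y{\sigma^2}\le\frac1y+\frac1{\sigma^2}\qquad(y>0).\tag{7}$$

A *random cue of overlap $m$* agrees with the memory at each site independently with probability $(1+m)/2$.

**Lemma 4.** There is a random vector $g$, independent of $Z$, whose empirical law converges in probability to that of $\sigma z$, such that whp the following hold for all $x$ with $\delta(x)\le\delta_*:=L^2\lambda^{-9/10}$.

(a) $(Jx)_i=1+g_i+w(x)\cdot\zeta_i+O(\lambda^{-1/4})$ outside $C\lambda^{-6/5}N$ sites.

(b) Suppose that $\sigma\ge1/L$, $|y|\le2L$ and $|u|\le L^{-4}$. Put $M=1+\lambda\psi(|y|)+\lambda\psi'(y)$. Then $x'=\operatorname{sgn}(Jx)$ satisfies
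$$w(x')=\big(a+\lambda\psi(y),\ \lambda\psi'(y)u\big)+O\big(\lambda^{-1/6}M+L^3\lambda\psi'(y)|u|^2\big),\tag{8}$$
$$\lambda\delta(x')\le2\lambda\psi(|y|)+4\sigma^2\lambda\psi'(y)+\lambda^{-1/6}.\tag{9}$$

Statement (b) also holds whp for the step from a random cue of overlap $m\ge\gamma$, with $(y,u)$ replaced by $(a,0)$ and $\sigma$ replaced by $\sigma/m$ throughout.

Since (8) and (9) hold for all admissible states at once, they may be iterated any number of times.

## IV. Results

We begin with the energy landscape of the two-stage model.

**Theorem 1.** In the two-stage model with $a\ge1$, the memory has no barrier at any load. For every $\gamma\in(0,1)$ there is $\lambda_0$ such that, if $a<1$ and $\lambda\ge\lambda_0$,

- the memory has a barrier when $2\hat\alpha\ln\lambda\le(1-a)^2-\gamma$;
- it has none when $2\hat\alpha\ln\lambda\ge(1-a)^2+\gamma$.

*Proof.* The first inequality of (3) reads $\delta<(1-a)/\lambda$. This settles the case $a\ge1$.

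Let $a<1$ and suppose that there is a barrier. By Chebyshev's inequality on the event $\zeta=-1$, we have $\mathrm P(W\le1-a+2\sqrt b)\ge1/4$. The third inequality of (3) then gives
$$\Phi\Big(-\frac{1-a+2\sqrt b}{(1-2/\lambda)\sigma}\Big)\le\frac4\lambda .$$
Hence $2\sigma^2L\le(1-a)^2+o(1)$ as $\lambda\to\infty$, uniformly in $a$.

Conversely, let $2\sigma^2L\le(1-a)^2-\gamma$. Take $\delta=1/(\lambda L^2)$ and $\kappa=\gamma/4$. For $|I|=\lfloor\delta N\rfloor$, equation (5) and Lemma 3(b) give
$$\mathbf 1_I^{\mathsf T}J\mathbf 1_I\le C|I|\big(\lambda\delta L+\sqrt{\delta L}\big)\le C|I|/L .$$
By Lemma 1 and integration of (4), whp and for all $I$,
$$\sum_{i\in I}(J\mathbf 1)_i\ge\kappa|I|-\sum_{i=1}^N\big(\kappa-(J\mathbf 1)_i\big)_+\ge\kappa|I|-\lambda^{-1-c}N .$$
So (2) is at least $\kappa\delta N$. ∎

One might hope to do better by inserting intermediate ancestors, or by using an irregular tree. The next theorem rules this out to leading order.

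**Theorem 2.** Fix $b_*\in(0,1)$. Consider all hierarchies whose leaf edges have correlation at most $b_*$ and whose concept error is at most $\varepsilon$. Let $A(\varepsilon)$ be the supremum of the loads $\hat\alpha$ at which a memory in such a hierarchy has a barrier. Then
$$A(\varepsilon)=\frac{1+o(1)}{2\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0),$$
and two-stage models attain this asymptotic value.

Some bound $b_*<1$ is needed, since otherwise a single leaf could be arbitrarily close to the root.

*Proof.* We first show that a small concept error forces $S$ to be large. This also follows from a comparison theorem of Evans, Kenyon, Peres and Schulman [14], but a direct argument is short.

For a vertex $v$, let $P$ and $Q$ be the laws of the leaves below $v$ given its two signs. Put $F_v=\sum\sqrt{PQ}$. Seen through an edge of correlation $\theta_e$ above $v$, these laws become two mixtures whose product is
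$$(1-\theta_e^2)\Big(\frac{P+Q}2\Big)^2+\theta_e^2PQ .$$
By concavity of the square root, the corresponding sum for the mixtures is at least $1-\theta_e^2+\theta_e^2F_v\ge F_v^{\theta_e^2}$. For a leaf edge it equals $\sqrt{1-\theta_e^2}\ge\exp(-\theta_e^2/(2(1-b_*^2)))$.

These sums multiply over the children of a vertex, and $\mathrm E[\zeta\xi^\nu]$ is the product of the correlations on the path to leaf $\nu$. Therefore $F_{\rm root}^2\ge e^{-S/(1-b_*^2)}$. By the Cauchy–Schwarz inequality, the concept error $\frac12\sum\min(P,Q)$ at the root is at least $F_{\rm root}^2/4$. Thus
$$S\ge(1-b_*^2)\ln\frac1{4\varepsilon}.\tag{10}$$

In the original variables, $W-1=\xi^1\sum_{\nu\ge2}B_{1\nu}\xi^\nu$. Given all other vertices, $\xi^1$ takes each sign with probability at least $(1-b_*)/2$. So $\mathrm P(W\le1)\ge(1-b_*)/2$. If there is a barrier and $S>4$, the last two inequalities of (3) give
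$$\frac{1-b_*}2\,\Phi\Big(-\frac1{(1-4/S)\sigma}\Big)\le\frac2S .$$
Hence $2\hat\alpha\ln S\le1+o(1)$, uniformly in the tree. With (10), this is the upper bound.

For the lower bound, take a two-stage model with $\lambda=10\ln(2/\varepsilon)$ and with $s$ so large that $a\to0$. Its concept error is at most $e^{-sb^2/2}\le\varepsilon$, and Theorem 1 applies. ∎

We now turn to the synchronous dynamics of the two-stage model. Equation (8) suggests that the memory survives as long as $y=a+\lambda\psi(y)$ has a solution in $[a,1]$. This happens exactly when $\lambda$ is at most
$$\Lambda=\Lambda(a,\hat\alpha)=\max_{a\le y\le1}\frac{y-a}{\psi(y)} .$$
We call a state *captured* if its trajectory eventually stays within distance $2e^{-\lambda/10}$ of the parent $\zeta^1$. It then stays exponentially close to the mixed state as well.

**Theorem 3.** For every $\gamma\in(0,1)$ there are $C$ and $\lambda_0$ such that, in the two-stage model with $a\le1-\gamma$, $\hat\alpha\le1/\gamma$ and $\lambda\ge\lambda_0$, the following hold whp.

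(i) Every state within distance $1/C$ of the parent is captured.

(ii) If $\lambda\le(1-\gamma)\Lambda$, every trajectory that starts within distance $1/(\lambda L^5)$ of the memory stays forever within distance $C/(\lambda L)$ of it.

(iii) If $\lambda\ge(1+\gamma)\Lambda$, some state within the smaller distance $\lambda^{-11/10}$ of the memory is captured. If also $a\ge\lambda^{-1/10}$, the memory itself is captured.

*Proof of (i).* By Lemma 1, the aligned fields $\zeta^1_i(J\zeta^1)_i$ have a limit law with mean $sb^2$ and variance proxy $sb^2+\sigma_B^2$. They therefore exceed $\lambda/2$ outside $e^{-\lambda/10}N$ sites.

Write $x=\zeta^1-2v$, where $v\in\{0,\pm1\}^N$ has $\delta N$ nonzero entries. If $\delta$ is below a small constant, (5) and Lemma 3 give $|Jv|\le\lambda|v|/8$. Then $2|(Jv)_i|\ge\lambda/2$ at no more than $\delta N/4$ sites. The next state is thus within $\delta/4+e^{-\lambda/10}$ of the parent, and we iterate.

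*Proof of (ii).* If $\delta(x)\le1/(\lambda L^5)$, Lemma 3(b) gives $|w(x)-(a,0)|\le\rho:=L^{-4}$.

Suppose first that $\sigma<1/L$. Then $g_i\ge-\gamma/2$ outside $\lambda^{-2}N$ sites. Lemmas 3(c) and 4(a) give $\delta(x')\le C\lambda^{-6/5}$, so the initial ball is invariant.

Now let $\sigma\ge1/L$. On $[0,1]$ we have $\psi'\ge\varphi(1/\sigma)/\sigma$. Hence $\lambda\le\Lambda\le\sigma/\varphi(1/\sigma)$, which gives $\sigma^2\le C/L$. Since $(1-a)/\psi(1)\le3<\Lambda$, the maximum defining $\Lambda$ is attained at an interior point $y_*$. There
$$\Lambda\psi'(y_*)=1,\qquad y_*-a=\frac{\psi(y_*)}{\psi'(y_*)}\le\min\Big(C\sigma,\ \frac{\sigma^2}{1-y_*}\Big),$$
where the last step is the usual bound on the Gaussian tail. The first bound gives $1-y_*\ge\gamma/2$, and the second then gives $y_*-a\le C\sigma^2$.

The function $\psi'$ is unimodal on $[0,\infty)$, because $\sigma^2(\ln\psi')'=\tanh(y/\sigma^2)-y$ is concave and vanishes at $0$. As $\psi'(1)>\psi'(y_*)$, it increases on $[0,y_*]$. Put $y_0=y_*+\rho$. By (6),
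$$\lambda\psi'\le1-\gamma/2\ \text{ on }[-y_0,y_0],\qquad a+\lambda\psi(y_0)\le y_0-\gamma\rho/2 .$$

Consider the set of states with $\delta(x)\le\delta_*$, $|y|\le y_0$ and $|u|\le\rho$. It contains the initial ball. On it the error in (8) is $O(L^{-5})$, which is smaller than $\gamma\rho/2$, and (9) gives $\delta(x')\le C/(\lambda L)$. The set is therefore invariant, which proves (ii).

*Proof of (iii).* Taking $y=1-\gamma/2$ in the definition of $\Lambda$ gives $\lambda\ge(\gamma/2)e^{\gamma^2/8\sigma^2}$, so $\sigma\ge1/L$. Write $d=y-a$ and $q=|u|/d$. We propagate the conditions
$$d\ge\tfrac14\lambda^{-1/10},\qquad q\le\lambda^{-1/20},\qquad \lambda\delta(x)\le C\lambda^{1/10}d .\tag{11}$$

*The initial state.* Flip the first $\lfloor\lambda^{-11/10}N\rfloor$ sites with $\zeta^1_i=-1$. Then $d=2\lambda\delta(x)\ge\lambda^{-1/10}$. The flipped set is independent of the other parents, so whp $|u|^2\le5\lambda^2\alpha\lambda^{-11/10}$. Hence (11) holds, with $q\le C\lambda^{-1/15}$.

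If $a\ge t:=\lambda^{-1/10}$, we may start from the memory instead. By (7), $\psi(a+t)\le3\psi(a)$, and so
$$\lambda\psi(a)\ge\Lambda\psi(a+t)/3\ge t/3,\qquad M\le C\lambda^{1/10}\,\lambda\psi(a).$$
By (8) and (9), the next state satisfies (11), again with $q\le C\lambda^{-1/15}$.

*Growth.* Suppose that (11) holds and $d\le L$. Then Lemma 4(b) applies. Put $\bar d=\lambda\psi(y)$. We have $\bar d\ge(1+\gamma)d$, by the definition of $\Lambda$ if $y\le1$, and because $\psi(1)\ge c$ if $y>1$. By (7),
$$\lambda\psi'(y)\le\bar d\,(1/d+L^2),\qquad M\le C\lambda^{1/10}\bar d .$$
The error in (8) is therefore $O(\lambda^{-1/15}\bar d)$. Together with (9), this gives for the next state
$$d'\ge(1+\gamma/2)d,\qquad q'\le(1+L^2d)\,q+C\lambda^{-1/15},\qquad \lambda\delta(x')\le C\lambda^{1/10}d' .$$

There are $O(L)$ such steps. Since $d$ grows geometrically, the product of the factors $1+L^2d$ over these steps is at most $\exp(C(\ln L)^2)=\lambda^{o(1)}$. Thus $q\le\lambda^{-1/15+o(1)}$ throughout, and (11) persists until $d>L$.

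*Capture.* For any state satisfying (11) with $d>L$, equation (5) gives
$$Jx=d\,\zeta^1+J\mathbf 1+Z(0,u)^{\mathsf T}-2K\mathbf 1_I-2R\mathbf 1_I .$$
By Lemma 3, the last three terms have root mean square at most
$$Cqd+C\sqrt L\,\lambda^{-2/5}d+C=o(d).$$
The limit law of the entries of $J\mathbf 1$ has second moment at most $C$. So the distance of the next state from $\zeta^1$ tends to zero as $\lambda\to\infty$, and (i) applies. ∎

The threshold $\lambda=\Lambda$ can be made explicit in two regimes. In both, $\sigma^2$ is of order $1/L$.

If $a\ln\lambda\to0$, then $\Lambda\sim1/\psi'(0)$. The upper bound follows from $\psi'\ge\psi'(0)$ on $[0,1]$, and the lower bound from a choice $a\ll y\ll\sigma^2$. The critical load is therefore given by
$$\frac1{\hat\alpha_c}=2\ln\lambda+\ln\ln\lambda+\ln\frac4\pi+o(1).\tag{12}$$

If $a\in(0,1)$ is fixed, the maximizer has $t=y-a=O(\sigma^2)$. In that range $\psi(a+t)\sim\Phi(-(1-a)/\sigma)\,e^{(1-a)t/\sigma^2}$. Hence $\Lambda\sim(\sqrt{2\pi}\,\sigma/e)\,e^{(1-a)^2/2\sigma^2}$, and
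$$\frac{(1-a)^2}{\hat\alpha_c}=2\ln\lambda+\ln\ln\lambda+2-\ln\big(\pi(1-a)^2\big)+o(1).\tag{13}$$
The factors $1\pm\gamma$ in Theorem 3 shift the right-hand sides of (12) and (13) by only $O(\gamma)$.

The simulations in Fig. 4 of [2] show weak cues flowing to a mixed state and strong cues flowing to the memory. For large $\lambda$ we can locate the boundary.

**Theorem 4.** In the setting of Theorem 3, assume also that $a\ge\gamma$, and start from a random cue of overlap $m\in[\gamma,1]$. The following hold whp.

- If $2\hat\alpha\ln\lambda\le(1-\gamma)m^2(1-a)^2$, the state stays within distance $C/(\lambda L)$ of the memory from time 1 on.
- If $2\hat\alpha\ln\lambda\ge(1+\gamma)m^2(1-a)^2$, the cue is captured.

*Proof.* Let $\kappa=\kappa(\gamma)>0$ be small. In the first case, Lemma 1 and (4) give $\delta(x^1)\le\lambda^{-1-c}$. Moreover,
$$\Lambda\ge\frac\kappa{\psi(a+\kappa)}\ge\kappa\,e^{(1-a-\kappa)^2/2\sigma^2}\ge\lambda^{1+c}.\tag{14}$$
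So Theorem 3(ii) applies.

In the second case, use the last statement of Lemma 4, with $\psi$ formed from $\sigma/m\ge1/L$. Integrating $\psi'$ over $[a-\kappa,a]$ gives $\lambda\psi(a)\ge\lambda^c$, and (7) gives $M\le CL^2\lambda\psi(a)$. Thus $x^1$ satisfies (11) with $d>L$. The capture step above applies, since it did not use the hypothesis on $\Lambda$. ∎

## V. Discussion

Accurate concepts and individual memories can coexist in the two-stage model, in the window $s^{-1/2}\ll b<(s-1)^{-1/3}$. The example in the proof of Theorem 2 also works dynamically. At any fixed fraction below one of the optimal load, (14) and Theorem 3 show that, for small $\varepsilon$, the network retains the memory and recalls the unstored parent with error at most $\varepsilon$.

The loss of capacity is invisible to a one-step signal-to-noise analysis. As $s\to\infty$ at fixed $\lambda$, we have $W\to1$ and $\sigma_B\to\sigma$. The fields at the memory are then distributed as for independent patterns. The loss comes from feedback: the few wrong neurons act on the others through the parents, with gain $\lambda$. At the threshold of Theorem 3, the susceptibility $U=\psi'(y_*)$ satisfies $\lambda U=1$. This is the pole of the cross-talk variance $r=\sum_\nu\lambda_\nu^2/(1-\lambda_\nu U)^2$ in [2], where the $\lambda_\nu$ are the eigenvalues of $B$.

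The results have the following limits. Lemma 2 and the case $a\ge1$ of Theorem 1 hold for every cluster size, but the thresholds are asymptotic and give no numerical values for $s=3,5$. All statements concern a given memory pattern, not all patterns simultaneously. For deeper hierarchies we have bounded barriers only, and have not excluded fixed points without a barrier. Finally, the bounds are for the plain Hebb rule. They do not apply to rules that subtract known ancestors from the patterns [15].

## Appendix A

*Proof of Lemma 1.* The overlaps with cluster 1 converge by the law of large numbers. Fix the sites 1 and 2, and put $m^\mu=N^{-1}\sum_{j\ge3}\xi_j^\mu x_j\in\mathbb R^s$. Up to terms tending to zero in probability, the remaining fields at these two sites are $\sum_{\mu\ge2}\xi_i^\mu\cdot m^\mu$, $i=1,2$.

Given the other sites, these two sums are independent of each other and of $\omega_1,\omega_2$. In probability,
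$$\max_{\mu\ge2}|m^\mu|\to0,\qquad \sum_{\mu\ge2}m^{\mu\mathsf T}Bm^\mu\to\sigma_B^2 .$$
By Lindeberg's theorem, the sums converge to independent normal variables. So every empirical average of a bounded continuous function has the stated limiting mean and a vanishing variance. The fields have bounded second moments, which extends this to linear growth. ∎

*Proof of Lemma 2.* In the original variables, $J$ is a sum of $s$ sample covariance matrices of independent signs, minus a bounded multiple of the identity. Hence $\mathrm E\|J\|^2$ is bounded in $N$. It follows that $H/N$ is uniformly integrable, and that changing $o(N)$ spins changes $H$ by $o(N)$ in mean.

To exclude a barrier of radius $\delta$, it therefore suffices to find a random state whose distance from the memory tends to $\delta$ in probability, and for which
$$\limsup_{N\to\infty}\ \mathrm E[H(x)-H(\mathbf 1)]/N\le0 .$$
A cluster independent of $x$ contributes zero to this expectation. We use three such states.

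First, replace each spin by $\pi_i$ with probability $2\delta/(1-\theta)$. The overlaps with cluster 1 become $1-2\delta$ and $(\theta+2\delta)\mathrm E[\pi\xi^\nu]$ for $\nu\ge2$. The energy per neuron changes by
$$2\delta\,[\,1-n\theta-(1+n)\delta\,].$$
This proves the first inequality. It also shows that a barrier requires $r_0:=\sum_\nu B_{1\nu}^2=1+n\theta^2<2$.

Second, replace each spin by the root sign of cluster 2 with probability $2\delta$. The overlaps with cluster 1 are multiplied by $1-2\delta$, and those with cluster 2 become $2\delta\,\mathrm E[\zeta\xi^\nu]$. The energy per neuron changes by $2\delta[r_0-(r_0+S)\delta]$. This proves the second inequality.

Third, let $\eta_i$ be the part of $(J\mathbf 1)_i$ due to the clusters $\mu\ge2$. Flip site $i$ with probability $f_i=f(\omega_i,\eta_i)$, where $f$ has three bounded derivatives in $\eta$. Write $f$ and $f'=\partial_\eta f$ for the values at $(\omega,\sigma_Bz)$, and assume that $\mathrm Ef=\delta$. By (2),
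$$\frac{\mathrm E[H(x)-H(\mathbf 1)]}{2N}=\mathrm E[(J\mathbf 1)_1f_1]-\frac{N-1}N\sum_\mu\mathrm E[A_\mu f_1f_2],\qquad A_\mu=\xi_1^\mu\cdot\xi_2^\mu .$$
The sites 1 and 2 are asymptotically independent, so the term $\mu=1$ tends to $\sum_\nu(\mathrm E[\xi^\nu f])^2\ge0$.

A cluster $\mu\ge2$ contributes $\Delta_i=\xi_i^\mu\cdot m^\mu+A_\mu/N$ to $\eta_i$ for $i=1,2$, with $m^\mu$ as above for $x=\mathbf 1$. Direct computation gives
$$\mathrm EA_\mu=0,\qquad \mathrm E[A_\mu\Delta_i]=\frac{\operatorname{Tr}B^2}N,\qquad \mathrm E[A_\mu\Delta_1\Delta_2]=\frac{\operatorname{Tr}B^3}N+O(N^{-2}),$$
$$\mathrm E[A_\mu\Delta_i^2]=O(N^{-2}),\qquad \mathrm E|\Delta_i|^3=O(N^{-3/2}),$$
with constants depending on $s$. Expand $f_1f_2$ to second order in $\Delta_1,\Delta_2$. The coefficients are independent of cluster $\mu$, so the sum over $\mu\ge2$ tends to
$$2\sigma_B^2\,\mathrm Ef\,\mathrm Ef'+\alpha\operatorname{Tr}B^3\,(\mathrm Ef')^2 .$$
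The last term is nonnegative, and $\sigma_B\mathrm Ef'=\mathrm E[zf]$. Hence
$$\limsup_{N\to\infty}\frac{\mathrm E[H(x)-H(\mathbf 1)]}{2N}\le\mathrm E\big[(W+(1-2\delta)\sigma_Bz)f\big].$$
If the third inequality of (3) fails, we can choose a smooth $f\in[0,1]$ of mean $\delta$ supported where $W+(1-2\delta)\sigma_Bz<0$. This excludes the barrier. ∎

## Appendix B

We use the following standard facts [16], for variables with bounded sub-Gaussian or sub-exponential norms.

- A sum $\sum c_kX_k$ of independent centered sub-Gaussian variables exceeds $t|c|$ in absolute value with probability at most $2e^{-c't^2}$.
- A sum of $k$ independent centered sub-exponential variables exceeds $t$ in absolute value with probability at most $2e^{-c'\min(t^2/k,\,t)}$.
- An $N\times k$ matrix with independent centered sub-Gaussian entries has norm at most $C(\sqrt N+\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.
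- A ball of radius $r$ in $\mathbb R^p$ has an $r'$-net of at most $(1+2r/r')^p$ points.

*Proof of Lemma 3.* Given $Z$, each of $Y$ and $G$ has independent centered sub-Gaussian entries. The matrix $Z$ has such entries apart from its first column, whose norm is $\sqrt N$. This gives (a).

For (b), there are at most $\exp(CN\delta\ln(e/\delta))$ pairs $(v,v')$. A $\frac12$-net of the unit sphere in $\mathbb R^p$ has at most $5^p$ points, and $p\le\delta N$. Apply the first fact to $v^{\mathsf T}Ze$ and $v^{\mathsf T}Ge$ for $e$ in the net, and take a union bound. The first column of $Z$ contributes at most $|v|^2\le|v|\sqrt{\delta N}$.

Given $Z$, the quantity $Nv'^{\mathsf T}Rv/(|v||v'|)$ is a sum of at most $N/\gamma$ independent centered sub-exponential variables, one for each column of $Y$. The second fact and a union bound give the estimate for $R$. The failure probabilities are exponentially small, so we may also sum over the support sizes.

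For (c), suppose that $|(Zw)_i|>C\sqrt L\,|w|$ at $\lceil\lambda^{-2}N\rceil$ sites. Let $v$ carry the signs of $(Zw)_i$ on these sites. For large $C$, the resulting value of $v^{\mathsf T}Zw$ contradicts (b). The same argument applies to $G$. ∎

*Proof of Lemma 4(a).* For $\mu\ge2$, generate $\xi_i^{\mu,\nu}$ by copying $\zeta_i^\mu$ with probability $b$, and otherwise copying an independent uniform sign $\chi_i^{\mu,\nu}$. Put
$$g_i=\frac1N\sum_{\mu\ge2,\,\nu}\ \sum_{j\ne i}\chi_i^{\mu,\nu}\chi_j^{\mu,\nu}.$$
This vector is independent of $Z$.

The proof of Lemma 1 applies jointly to $g_i$ and the cross-talk $\eta_i$. Their limit is Gaussian, with variances $\sigma^2$ and $\sigma^2(1+ab)$ and covariance $\sigma^2(1-b)^2$. Their difference has variance at most $5b\sigma^2\le C/\lambda$. Since $W-1-a\zeta$ has variance proxy $ab\le2/\lambda$, whp
$$(J\mathbf 1)_i=1+a\zeta_i^1+g_i+O(\lambda^{-1/4})\quad\text{outside }\lambda^{-2}N\text{ sites}.\tag{B1}$$

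By (5), it remains to bound $K\mathbf 1_I$ and $R\mathbf 1_I$ for $|I|\le\delta_*N$. Lemma 3(b,c) gives
$$|(K\mathbf 1_I)_i|\le C\sqrt\lambda\,L\,\delta_*\le\lambda^{-1/4}\quad\text{outside }C\lambda^{-2}N\text{ sites}.$$
Suppose that $|(R\mathbf 1_I)_i|>\lambda^{-1/4}$ at $\lceil\lambda^{-6/5}N\rceil$ sites. Taking $v'$ to be the signs there, Lemma 3(b) would give
$$\lambda^{-1/4}\le C\delta_*\sqrt L\,\lambda^{3/5}=CL^{5/2}\lambda^{-3/10},$$
which is false for large $\lambda$. ∎

*Proof of Lemma 4(b).* In this proof $\zeta$ denotes a uniform vector in $\{\pm1\}^p$. Define
$$D(w)=\mathrm P(1+\sigma z+w\cdot\zeta<0),$$
$$T(w)=(a,0)-2\lambda\,\mathrm E\big[\zeta\,1\{1+\sigma z+w\cdot\zeta<0\}\big]=(a,0)+\lambda\,\mathrm E[\zeta\,\psi(w\cdot\zeta)].$$
We first show that, with $w=w(x)$,
$$|w(x')-T(w)|+\lambda|\delta(x')-D(w)|\le\lambda^{-1/6}\big(1+\lambda D(w)\big).\tag{B2}$$

Take a $\lambda^{-2}$-net of the ball of radius $\lambda$ in $\mathbb R^p$. It has at most $e^{CpL}$ points. Put $\tau=\lambda^{-1/5}$. For $\tilde w$ in the net and $t\in\{0,\pm\tau\}$, let
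$$I(\tilde w,t)=\{i:\ 1+g_i+\tilde w\cdot\zeta_i<t\}.$$
Given $g$, the rows $\zeta_i$ are independent. Also $pL\le CNL\lambda^{-3}\ll N\lambda^{-12/5}$. By the first fact and a union bound, which includes a $\frac12$-net of directions, whp all the quantities
$$\frac{|I(\tilde w,t)|}N\qquad\text{and}\qquad\frac1N\sum_{i\in I(\tilde w,t)}\zeta_i$$
are within $\lambda^{-6/5}$ of their conditional means.

In these means we may replace the empirical law of $g$ by the law of $\sigma z$. The error tends to zero as $N\to\infty$, uniformly in $\tilde w$. Indeed, the distribution functions converge uniformly, and Bessel's inequality gives $|\mathrm E[\zeta h(\zeta)]|\le\|h\|_{L^2}$ for any $h$.

The true law of a row has density $1+b\zeta^1$ with respect to the uniform law. Dropping this factor changes a probability $D$ by at most $bD$. By Bessel's inequality, it changes the corresponding vector mean by at most $b\sqrt D\le\lambda^{-3/2}(1+\lambda D)$.

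Now let $\tilde w$ be the net point nearest to $w$. By part (a) and Lemma 3(c), the flipped set of $x'$ lies between $I(\tilde w,-\tau)$ and $I(\tilde w,\tau)$, up to $C\lambda^{-6/5}N$ sites. For $\sigma\ge1/L$ and all real $r$,
$$\Phi(r+\tau/\sigma)-\Phi(r-\tau/\sigma)\le CL^2\tau\,\Phi(r)+\lambda^{-2}.$$
To see this, use $\varphi\le CL\,\Phi$ near $r$ when $r\ge-L$, and the Gaussian tail when $r<-L$.

The flipped set of $x'$ therefore differs from $I(\tilde w,0)$ in at most $\beta N$ sites, where $\beta=C(\lambda^{-6/5}+L^2\tau D(\tilde w))$. By Lemma 3(b), these sites change $w(x')$ by at most $C\lambda\beta\sqrt L$. Finally, replacing $\tilde w$ by $w$ changes $\lambda D$ and $T$ by at most $CL/\lambda$. Adding the errors proves (B2).

It remains to expand $T$ and $D$ at $w=(y,u)$. Let $\zeta'=(\zeta^2,\dots,\zeta^p)$ and $V=u\cdot\zeta'$, which is sub-Gaussian with variance proxy $|u|^2\le L^{-8}$. Since $\psi$ is odd,
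$$T(w)=\big(a+\lambda\,\mathrm E\psi(y+V),\ \lambda\,\mathrm E[\zeta'\psi(y+V)]\big).$$
We have $(1+|y|)/\sigma^2\le3L^3$. By (6), the remainder $\psi(y+V)-\psi(y)-\psi'(y)V$ has $L^2$ norm at most $CL^3\psi'(y)|u|^2$. Bessel's inequality gives
$$T(w)=\big(a+\lambda\psi(y),\ \lambda\psi'(y)u\big)+O\big(L^3\lambda\psi'(y)|u|^2\big).$$

Log-concavity gives $\Phi(r+t)\le\Phi(r)e^{(1+|r|)|t|}$. Hence
$$D(y,u)\le D(y,0)\,\mathrm Ee^{CL^3|V|}\le2D(y,0)=\psi(|y|)+2\Phi\Big(-\frac{1+|y|}\sigma\Big)\le\psi(|y|)+2\sigma^2\psi'(y).$$
With (B2), these two estimates prove (8) and (9).

For a random cue $x^0$ of overlap $m$, insert the factor $x_j^0$ in the definition of $g_i$. The proof of (B1) gives
$$(Jx^0)_i/m=1+a\zeta_i^1+g_i/m+O(\lambda^{-1/4})\quad\text{outside }\lambda^{-2}N\text{ sites}.$$
The argument above then applies with $w=(a,0)$ and with $\sigma/m$ in place of $\sigma$. ∎
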